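\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}

\title{Learning to Collect the Maximum:\\ The Optimal Regret of Extreme Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the extreme (or max $K$-armed) bandit problem, a player divides $T$ pulls among $K$ unknown distributions and keeps only the largest reward. Policies with vanishing regret are known, but the smallest achievable regret is not. We determine it, including the leading constant, for the second-order Pareto model and for standard parametric models. We prove (i) an instance-dependent lower bound for all uniformly efficient policies, and (ii) an upper bound for an anytime policy on weakly compact classes, which matches it under a continuity condition that we verify for these models. The optimal number of exploratory pulls is given by the Lai--Robbins formula, modified by an exponent that compares the cost of abandoning the best arm with the cost of wasting one pull. This exponent is one for Pareto, Gumbel and Gaussian rewards. It is two for uniform rewards, where policies that are optimal for the sum of rewards are polynomially suboptimal for the maximum.
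\end{abstract}

\section{Introduction}

\paragraph{The extreme bandit problem.} Suppose that a budget of $T$ runs is to be shared among $K$ randomized search heuristics, and that only the best solution found will be used. \citet{cicirello2005} modeled this as a bandit problem whose objective is the expected \emph{maximum} reward. The same objective arises in anomaly detection \citep{carpentier2014} and hyperparameter optimization \citep{nishihara2016}. If the reward distributions are known and one upper tail dominates the others, it is essentially optimal to pull that arm throughout.

\paragraph{The problem under incomplete information.} When the distributions are unknown, some pulls must go to finding the dominant arm. For the sum of rewards, the cost of doing so has been known exactly since \citet{lai1985}. For the maximum it has remained open. In the second-order Pareto model with best tail index $\alpha$ and second-order parameter $b$, \citet{carpentier2014} obtained regret $O(T^{1/((1+b)\alpha)})$. \citet{achab2017} improved this to
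\begin{equation}\label{eq:achab}
O\big((\log T)^{4+2/b}\,T^{1/\alpha-1}+T^{1/\alpha-b}\big),
\end{equation}
and proved a lower bound that applies only to the two algorithms they analyze. \citet{baudry2022} showed that, when $T$ is known, an exploration phase of length slightly more than order $\log T$ is enough. To our knowledge there is no instance-dependent regret lower bound for general policies, so the optimal order of the regret, let alone its constant, has not been established.

The obstacle is that the maximum is not additive. The cost of a wrong pull depends on the record so far, and the policy's choices depend on the same data. Both \citet[Section 5.2]{achab2017} and \citet[Section 4.2]{baudry2022} bound the number of wrong pulls of an adaptive policy and leave open the passage from that bound to the regret guarantee they seek.

\paragraph{Main contributions.} Our pricing of a wasted pull draws on the study of optimal stopping by \citet{russo2021}. They use tail asymptotics to price each of the two ways in which a learner can err, find that the prices are very unequal, and derive the required sample size from that asymmetry. In an extreme bandit the two errors are to waste a pull and to abandon the best arm. If the first costs $\Delta(T)$, the second costs about $T^{\kappa}\Delta(T)$, for an exponent $\kappa\ge1$ determined by the tails. For the sum of rewards the corresponding exponent is always one.

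We show that the optimal regret is asymptotically
\[
\sum_{k\ne1}c_k\,\Delta_k(T)\log T,\qquad c_k=\sup_{G\text{ better than }F_1}\frac{\kappa(G,F_1)}{\KL(F_k,G)},
\]
where $F_k$ is the distribution of arm $k$, arm 1 is best, and $\Delta_k(T)$ is the cost of wasting one pull on arm $k$. The lower bound (Theorem~\ref{thm:lower}) allows the policy to know $T$. The upper bound (Theorem~\ref{thm:upper}) holds on compact classes, for a policy that does not know $T$, against the best adaptive policy that knows the distributions. The two agree under a continuity condition on $c_k$. In the second-order Pareto model they replace \eqref{eq:achab} by an exact constant times $T^{1/\alpha-1}\log T$, for every $b>0$ (Corollary~\ref{cor:pareto}).

On the larger classes of all polynomial or all exponential tails, the factor $\log T$ is unattainable at every instance, while any faster growing factor is attainable (Theorem~\ref{thm:nonpar}). Finally, we bound the regret of an arbitrary policy by its expected number of wrong pulls (Theorem~\ref{thm:any}). This answers the question of \citet{achab2017} and, for a range of their tuning parameter, that of \citet{baudry2022}.

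\paragraph{Potential for broader relevance.} It is tempting to run a classical bandit algorithm whenever the arm with the best mean also has the best tail. For bounded rewards, such as validation accuracies, this can be a poor choice. With uniform rewards, the exploration that is optimal for the sum is half of what the maximum requires, and the shortfall inflates the regret by a factor of almost $T$.

\paragraph{Related literature.} Two lines of work are relevant. The first concerns extreme bandits. Besides the papers above, \citet{streeter2006} treat generalized extreme value rewards, and \citet{bhatt2021} obtain vanishing regret for polynomial and exponential tails with a distribution-free policy. \citet{nishihara2016} show that no policy competes with the best arm on all instances, so some assumption on the tails is needed. \citet{david2016} prove lower bounds for a PAC variant. For bounded rewards, \citet{balef2025} bound the regret by a constant times the expected fraction of wrong pulls; Theorem~\ref{thm:any} is a counterpart for unbounded rewards. The logarithmic lower bound of \citet{ozbay2020} concerns a different objective, the largest cumulative reward of an arm.

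The second line supplies our statistical tools. The change of measure is that of \citet{lai1985} and \citet{burnetas1996}. \citet{fan2021} showed that policies optimized for the sum neglect the best arm with polynomially small probability, and that reducing this probability requires proportionally more exploration. Here the objective itself dictates how small the probability must be. Guessing the best arm and then verifying the guess goes back to \citet{chernoff1959} and \citet{graves1997}. Sequential tests based on weak compactness and the Donsker--Varadhan formula are developed by \citet{shekhar2025}, \citet{ram2026} and \citet{degenne2026}, and our test is of that kind.

\paragraph{Organization of the paper.} Section~\ref{sec:model} sets up the problem and Section~\ref{sec:policy} gives the policy. The theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:found} presents the three propositions behind them, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} lists what remains open. All proofs are in the appendices.

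\section{Problem Formulation}\label{sec:model}

\paragraph{The model.} There are $K\ge2$ arms. Arm $k$ has a distribution function $F_k$ with finite mean, and its $i$th pull returns $X_{k,i}\sim F_k$. All rewards are independent. A policy chooses each arm using the rewards seen so far. It may be randomized and may depend on the horizon $T$; if it does not depend on $T$ it is \emph{anytime}. Let $N_k(T)$ be the number of pulls of arm $k$ by time $T$, and let $M_T$ be the largest reward observed.

For real $T\ge1$, let $m_F(T)$ be the mean of the distribution function $F^T$. For integer $T$ this is the expected maximum of $T$ draws from $F$. For two distributions define
\[
\Delta_{F,G}(T)=\int F^T(G-F)\,dx,\qquad \Lambda_{F,G}(T)=\int (G^T-F^T)\,dx=m_F(T)-m_G(T).
\]
Thus $\Delta_{F,G}(T)$ is the loss in expected maximum when one of $T+1$ draws from $F$ is replaced by a draw from $G$. Similarly, $\Lambda_{F,G}(T)$ is the loss when all of $T$ draws are replaced.

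\paragraph{Admissible distributions.} We say that $F$ \emph{dominates} $G$ if there is a point $x_0$ with $0<F(x_0)<1$ such that $F\le G$ on $[x_0,\infty)$. Let $\D$ be a class of distributions with finite means, together with a \emph{score} $s:\D\to\mathbb{R}$ that ranks their tails. The class is \emph{regular} if the following hold whenever $s(F)>s(G)$.
\begin{itemize}
\item[(A1)] $F$ dominates $G$.
\item[(A2)] $\Delta_{F,G}$ and $\Lambda_{F,G}$ are eventually positive and regularly varying, with slowly varying factors that lie between two powers of $\log T$. The index of $\Delta_{F,G}$ depends only on $F$.
\end{itemize}
For such a pair the \emph{asymmetry exponent} is
\[
\kappa(F,G)=\lim_{T\to\infty}\frac{\log\big(\Lambda_{F,G}(T)/\Delta_{F,G}(T)\big)}{\log T}.
\]
It is at least one (Lemma~\ref{lem:trunc}). A regular class is \emph{compact} if in addition
\begin{itemize}
\item[(A3)] $\D$ is compact in the weak topology, $s$ is continuous, and $\kappa$ extends to a continuous function $\D\times\D\to[1,\infty)$, again denoted $\kappa$.
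\end{itemize}
An \emph{instance} is a tuple in $\D^K$ with a unique highest score. In the analysis we call the corresponding arm 1; the policy does not know which arm this is. We write $m_1=m_{F_1}$, $\Delta_k=\Delta_{F_1,F_k}$ and $\Lambda_k=\Lambda_{F_1,F_k}$. The marginal value of a pull of the best arm is
\[
d(T)=m_1(T+1)-m_1(T)=\int F_1^T(1-F_1)\,dx\ \ge\ \Delta_k(T).
\]

\paragraph{Performance metric and objectives.} Let $V_T$ be the supremum of $\E M_T$ over all policies, including those tailored to the instance. The regret is $R_T=V_T-\E M_T$. Earlier work mostly uses the benchmark $\max_k m_{F_k}(T)$. The two differ by an exponentially small amount (Proposition~\ref{prop:identity}), so our bounds hold for both.

As in the classical theory, policies that simply guess the best arm must be excluded. A policy is \emph{uniformly efficient} on $\D$ if
\[
R_T=O\Big(T^{\eta}\sum_{k\ne1}\Delta_k(T)\Big)\quad\text{for every instance and every }\eta>0.
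\]
That is, it loses no more than the cost of a subpolynomial number of wasted pulls.

\paragraph{Notation.} $\KL(F,G)$ is the relative entropy of $F$ with respect to $G$, and $\dist$ is the L\'evy metric. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is eventually bounded away from zero and infinity. The letters $C$ and $\xi$ denote positive constants that may depend on the instance and may change from line to line.

\section{The Test-then-Commit Policy}\label{sec:policy}

The policy runs in stages. Stage $\ell$ consists of the times $2^{\ell-1}\le t<2^\ell$. Fix $\ell_0$ such that $K\ell^3\le2^{\ell-1}$ for all $\ell\ge\ell_0$. Before stage $\ell_0$ the arms are pulled in turn. From then on, each stage begins with a \emph{selection step}, which reads an initial segment of length at most $\ell^3$ of each sequence $X_{k,1},X_{k,2},\dots$ and chooses an arm $A_\ell$ as a function of what it reads. Rewards already observed are reused, so reading costs a pull only when the reward is new. Arm $A_\ell$ is then pulled for the rest of the stage. We call any policy of this form \emph{staged}.

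Let $\D$ be compact. The \emph{estimate} of an arm from $n$ rewards is a measurably chosen point of $\D$ nearest to the empirical distribution of its first $n$ rewards. Let $\varphi_1,\varphi_2,\dots$ list the bounded continuous piecewise linear functions with finitely many knots, all knots and their values being rational. In stage $\ell$, the evidence against the hypothesis $F_k=G$ after $i$ rewards is
\[
\Psi_{k,i}(G)=\max_{r\le\ell}\Big\{\sum_{t\le i}\varphi_r(X_{k,t})-i\log\int e^{\varphi_r}dG\Big\}.
\]
If the leading arm is estimated to be $H$, the evidence required to reject $G$ is
\[
z_\ell(G,H)=\big(\kappa(G,H)+\varepsilon_\ell\big)\,\ell\log2+2\sqrt\ell .
\]
Here $\varepsilon_\ell$ is the maximum of $|\kappa(G,H)-\kappa(G,H')|$ over $G,H,H'\in\D$ with $\dist(H,H')\le\ell^{-1/2}$. It tends to zero by (A3). The threshold is higher for those $G$ that would be more costly to overlook.

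\begin{algorithm}[h]
\caption{Selection step of stage $\ell$ (ties go to the smallest label)}\label{alg}
\begin{algorithmic}[1]
\State Read $\lceil\sqrt\ell\,\rceil$ rewards of each arm. Let $J$ be the arm whose estimate has the highest score.
\State Read $\ell^3$ rewards of arm $J$, and let $H$ be the resulting estimate.
\State For each $k\ne J$, read $X_{k,1},X_{k,2},\dots$ in order, at most $\ell^3$ of them. Stop and \emph{dismiss} $k$ at the first $i$ such that $\Psi_{k,i}(G)\ge z_\ell(G,H)$ for all $G\in\D$ with $s(G)\ge s(H)$.
\State If every $k\ne J$ is dismissed, set $A_\ell=J$. Otherwise read $\ell^3$ rewards of each arm, and let $A_\ell$ be the arm whose estimate has the highest score.
\end{algorithmic}
\end{algorithm}

\section{Main Results: Optimal Regret}\label{sec:main}

\paragraph{Matching bounds.} For $k\ne1$ define
\begin{equation}\label{eq:c}
c_k=\sup\Big\{\frac{\kappa(G,F_1)}{\KL(F_k,G)}:\ G\in\D,\ s(G)>s(F_1)\Big\}\in[0,\infty],
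\end{equation}
with $\sup\emptyset=0$ and $1/\infty=0$. For a compact class, let $\bar c_k$ be the same supremum taken over $s(G)\ge s(F_1)$.

\begin{thm}[Lower bound]\label{thm:lower}
Let $\D$ be regular and let the policy be uniformly efficient on $\D$. For every instance and all finite numbers $a_k\in[0,c_k]$,
\[
R_T\ge(1-o(1))\sum_{k\ne1}a_k\,\Delta_k(T)\log T .
\]
\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
Let $\D$ be regular and compact. For every instance, each $\bar c_k$ is finite and the test-then-commit policy satisfies
\[
R_T\le\sum_{k\ne1}(\bar c_k+o(1))\,\Delta_k(T)\log T .
\]
\end{thm}

\paragraph{Discussion.} The policy is therefore uniformly efficient, and it is asymptotically optimal wherever $c_k=\bar c_k$ for all $k\neq1$. This equality plays the role of the continuity condition of \citet{lai1985}. In every example of Section~\ref{sec:ex} it holds unless the best arm has the largest score that the class allows.

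Our main application is the second-order Pareto model. Fix $1<\alpha_-<\alpha_+$, $0<v_-\le1$ and $b,B>0$. Let $\mathcal{P}$ consist of all distributions on $[0,\infty)$ such that
\begin{equation}\label{eq:sop}
|1-F(x)-vx^{-\alpha}|\le Bx^{-\alpha(1+b)}\qquad\text{for all }x\ge1,
\end{equation}
for some $\alpha\in[\alpha_-,\alpha_+]$ and $v\in[v_-,1]$. The score is $1/\alpha$. The restriction $v\le1$ is a choice of units.

\begin{coro}[Second-order Pareto rewards]\label{cor:pareto}
Consider an instance in $\mathcal P$ whose best arm has parameters $(\alpha,v)$ with $\alpha>\alpha_-$. Then $I_k=\inf\{\KL(F_k,G):G\in\mathcal P,\ s(G)>1/\alpha\}$ lies in $(0,\infty)$, and the test-then-commit policy has
\[
R_T\sim\Big(\sum_{k\ne1}\frac1{I_k}\Big)\frac{\Gamma(1-1/\alpha)\,v^{1/\alpha}}{\alpha}\;T^{1/\alpha-1}\log T .
\]
Every uniformly efficient policy has regret at least $1-o(1)$ times this quantity.
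\end{coro}

\paragraph{Classes without compactness.} \citet{bhatt2021} and \citet{baudry2022} assume only the first-order behavior of the tails. Let $\D_{\rm poly}$ be the class of continuous distributions with finite mean and $1-F(x)\sim vx^{-\alpha}$ for some $v>0$ and $\alpha>1$, scored by $1/\alpha$. Define $\D_{\rm exp}$ likewise by $1-F(x)\sim ve^{-\lambda x}$ with $\lambda>0$, scored by $1/\lambda$.

\begin{thm}[Slightly more than logarithmic]\label{thm:nonpar}\leavevmode
\begin{itemize}
\item[(i.)] On $\D_{\rm poly}$ and on $\D_{\rm exp}$, every uniformly efficient policy has $R_T/(d(T)\log T)\to\infty$ at every instance.
\item[(ii.)] Let $g(T)\to\infty$. There is an anytime policy, depending only on $g$ and $K$, with
\[
R_T=o\big(g(T)\,d(T)\log T\big)
\]
whenever the $F_k$ are continuous, $d$ is regularly varying, and $1-F_k\le\rho(1-F_1)$ on $[x_0,\infty)$ for all $k\ne1$, for some $\rho\in(0,1)$ and some $x_0$ with $0<F_1(x_0)<1$. This covers every instance of both classes.
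\end{itemize}
\end{thm}

The policy in (ii) compares maxima of blocks of rewards, an idea of \citet{baudry2022}, whose analysis gives a comparable bound when $T$ is known. The new points are that $T$ need not be known and that the rate cannot be improved.

\paragraph{Arbitrary policies.} The last theorem gives up sharpness in exchange for making no assumption on the policy.

\begin{thm}[From pull counts to regret]\label{thm:any}
Let $F_1,\dots,F_K$ be any distributions with finite means and $F_k(0)<1$. For any policy, with $w_T=\E[T-N_1(T)]$,
\[
m_1(T)-\E M_T\le C(1+w_T)\,\frac{m_1(T)\log T}{T}\qquad\text{for all large }T.
\]
\end{thm}

\citet[Section 5.2]{achab2017} show that Robust UCB, run on suitably censored second-order Pareto rewards, has $w_T=O(\log T)$. They leave its extreme regret open. By Theorem~\ref{thm:any} it is $O(T^{1/\alpha-1}\log^2T)$, which improves on \eqref{eq:achab}, as they suspected.

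For QoMax-SDA with parameter $\gamma>0$, on unbounded arms with a strictly dominant tail, \citet[Section 4.2]{baudry2022} prove that $\Prob(N_1(T)\le T-Kn_T)=O((\log T)^{1/\gamma}n_T^{-1/(1+\gamma)})$ for every sequence $n_T$. They deduce $R_T\to0$ only for exponential tails. Summing their bound gives $w_T=O((\log T)^{1/\gamma}T^{\gamma/(1+\gamma)})$. Hence $R_T\to0$ whenever $m_1(T)=O(T^a)$ with $a<1/(1+\gamma)$. This includes Gaussian and lognormal tails, and polynomial tails with $\alpha>1+\gamma$.

\section{Theoretical Foundations: The Costs of the Two Errors}\label{sec:found}

\paragraph{A regret identity.} The classical theory starts by writing the regret as a linear function of the pull counts. The following identity takes the place of that formula. If $F_1$ dominates every other arm, one point $x_0$ serves for all of them. For $x\ge x_0$ put
\[
Q(x)=1-\prod_{k\ne1}\Big(\frac{F_1(x)}{F_k(x)}\Big)^{N_k(T)}\in[0,1].
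\]

\begin{prop}[Regret identity]\label{prop:identity}
Suppose $F_1$ dominates every other arm. For every policy and every $x\ge x_0$,
\begin{equation}\label{eq:pointwise}
\Prob(M_T\le x)-F_1(x)^T=\E\big[\one\{M_T\le x\}\,Q(x)\big]\ge0 .
\end{equation}
Moreover $0\le V_T-m_1(T)=O(e^{-\xi T})$, and uniformly over policies
\begin{equation}\label{eq:identity}
R_T=\E\int_{x_0}^\infty\one\{M_T\le x\}\,Q(x)\,dx+\int_{-\infty}^{x_0}\Prob(M_T\le x)\,dx+O(e^{-\xi T}).
\end{equation}
\end{prop}

At the levels $x$ where the maximum typically falls, $Q$ is nearly linear in the counts as long as they are small. This regime produces $\Delta$. When a wrong arm receives a constant fraction of the pulls, $Q$ saturates, and this regime produces $\Lambda$.

\paragraph{The cost of exploring too little.} The next result quantifies the damage done on one instance by saving pulls on another.

\begin{prop}[Sensitivity to under-exploration]\label{prop:under}
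Let $\D$ be regular. Fix an instance, an arm $k\ne1$, a number $a>0$, and $G\in\D$ with $s(G)>s(F_1)$ and $I=\KL(F_k,G)<\infty$. Suppose a policy has $\limsup_T\Prob(N_k(T)\le a\log T)>0$. Let $R_T'$ be its regret when $F_k$ is replaced by $G$. Then for every $\eta>0$,
\[
R'_T\ge T^{\kappa(G,F_1)-aI-\eta}\,\Delta_{G,F_1}(T)\qquad\text{for infinitely many }T.
\]
\end{prop}

\paragraph{The cost of exploring enough.} In \eqref{eq:identity} the record $M_T$ and the counts are dependent. The dependence is harmless if the decisions use only a vanishing fraction of the rewards. A staged policy uses $O(\log^3T)$ of them.

\begin{prop}[Linearization]\label{prop:linear}
Suppose $F_1$ dominates every other arm, and let $D_k$ be positive regularly varying functions with $\Delta_k\le D_k$ for large $T$. Assume that:
\begin{itemize}
\item[(a)] the counts $N_k(T)$ are functions of the first $n_T=o(T)$ rewards of each arm;
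\item[(b)] $N_k(T)\le b_k(T)+Z$ for all $T$ and $k\ne1$, where $Z\ge0$ is integrable and the $b_k$ are deterministic, with $b_k(T)\to\infty$ and $b_k(T)=o(T)$.
\end{itemize}
Then
\[
R_T\le(1+o(1))\sum_{k\ne1}b_k(T)D_k(T)+\sum_{j\ne1}\Prob\Big(N_j(T)\ge\frac TK\Big)\Lambda_j\Big(\frac T{2K}\Big).
\]
\end{prop}

\paragraph{Outline of the proofs.} Proposition~\ref{prop:under} forces a uniformly efficient policy to pull arm $k$ about $c_k\log T$ times with probability tending to one. Inserting this in \eqref{eq:identity} gives Theorem~\ref{thm:lower}. For Theorem~\ref{thm:upper}, the thresholds $z_\ell$ make the probability of committing to a wrong arm $j$ slightly smaller than $T^{-\kappa(F_1,F_j)}$, so the last sum in Proposition~\ref{prop:linear} is negligible. A compactness argument shows that the thresholds are reached after about $\bar c_k\log T$ rewards.

\section{Illustration}\label{sec:ex}

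Table~\ref{tab} lists five compact regular classes. In each parametric class the parameters range over a compact interval or rectangle. The location family is that of \citet{russo2021}, here with any fixed shape $p>0$.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Class & Score & $\Delta_{F,G}(T)\sim$ & $\Lambda_{F,G}(T)\sim$ & $\kappa$\\
\midrule
Second-order Pareto & $1/\alpha$ & $\frac1\alpha\Gamma(1-\frac1\alpha)v^{1/\alpha}T^{1/\alpha-1}$ & $\Gamma(1-\frac1\alpha)(vT)^{1/\alpha}$ & 1\\
Gumbel, location $\mu$, scale $\sigma$ & $\sigma$ & $\sigma/T$ & $(\sigma-\sigma')\log T$ & 1\\
Density $\propto e^{-|x-\theta|^p}$, $p<1$ & $\theta$ & $(\theta-\theta')/T$ & $\theta-\theta'$ & 1\\
\quad same, $p=1$ & $\theta$ & $(1-e^{\theta'-\theta})/T$ & $\theta-\theta'$ & 1\\
\quad same, $p>1$ & $\theta$ & $(\log T)^{1/p-1}/(pT)$ & $\theta-\theta'$ & 1\\
Uniform on $[0,\theta]$ & $\theta$ & $\theta/T^2$ & $\theta-\theta'$ & 2\\
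$1-F=(1-x)^{1/\theta}$ on $[0,1]$ & $\theta$ & $\theta\,\Gamma(1+\theta)T^{-1-\theta}$ & $\Gamma(1+\theta')T^{-\theta'}$ & $1+\theta-\theta'$\\
\bottomrule
\end{tabular}
\caption{The two costs. Unprimed parameters belong to $F$ and primed ones to $G$.}\label{tab}
\end{table}

For Gaussian arms $N(\theta_k,1)$, a rescaling of the case $p=2$, the optimal regret is asymptotic to
\[
\frac{\sqrt{2\log T}}{T}\sum_{k\ne1}\frac1{(\theta_1-\theta_k)^2}.
\]

For uniform arms, $c_k=2/\log(\theta_1/\theta_k)$, which is twice the Lai--Robbins constant, and the optimal regret has order $T^{-2}\log T$. Suppose instead that a policy has $\E N_k(T)\le(1+o(1))\log T/\log(\theta_1/\theta_k)$, as is optimal for the sum. By Markov's inequality, Proposition~\ref{prop:under} applies with any $a>1/\log(\theta_1/\theta_k)$. Taking $G$ close to $F_1$ shows that for each $\eta>0$ there is an instance on which the regret exceeds $T^{-1-\eta}$ infinitely often.

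In the last class, which we call the power family,
\[
c_k=\sup_{\theta>\theta_1}\frac{1+\theta-\theta_1}{\log(\theta/\theta_k)+\theta_k/\theta-1}.
\]
The ratio tends to infinity with $\theta$. For a wide parameter range, exploration is therefore dictated by a distant alternative, which is easy to rule out but very costly to miss. If the range is unbounded, Theorem~\ref{thm:lower} rules out the factor $\log T$, although this is a one-parameter exponential family.

\section{Discussion and Open Problems}\label{sec:disc}

Our results are asymptotic for a fixed instance. We give no finite-time or minimax bounds, and we do not claim that Algorithm~\ref{alg} is efficiently computable on an infinite-dimensional class. The constant is left undetermined at instances with $c_k<\bar c_k$. We have also excluded ties for the highest score. Two Pareto tails with the same index and different scales are covered by Theorem~\ref{thm:nonpar}(ii), but without an exact constant. A harder question is what can be achieved when the tails cross repeatedly, so that the best arm changes with the horizon.

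\appendix

\section{Characterizing the Two Costs}

If $F$ has finite mean and $F(x_0)<1$, then
\begin{equation}\label{eq:small}
\int_{-\infty}^{x_0}F^T\,dx\le F(x_0)^{T-1}\int_{-\infty}^{x_0}F\,dx=O(e^{-\xi T}).
\end{equation}
Such terms are negligible compared with any positive regularly varying function. When $F$ dominates $G$ with point $x_0$, we write $\Delta^\circ$ and $\Lambda^\circ$ for the integrals defining $\Delta_{F,G}$ and $\Lambda_{F,G}$ restricted to $[x_0,\infty)$. Their integrands are nonnegative.

\begin{lemma}\label{lem:trunc}
If $F$ dominates $G$ with point $x_0$, then
\[
\Delta^\circ(T)=\Delta_{F,G}(T)+O(e^{-\xi T}),\qquad \Lambda^\circ(T)+\int_{-\infty}^{x_0}G^T\,dx=\Lambda_{F,G}(T)+O(e^{-\xi T}).
\]
Under (A2), moreover, $\Delta^\circ\sim\Delta_{F,G}$, $\Lambda^\circ\asymp\Lambda_{F,G}$ and $\kappa(F,G)\ge1$.
\end{lemma}

\begin{proof}
The two equations follow from \eqref{eq:small}, and the first gives $\Delta^\circ\sim\Delta_{F,G}$. If $G(x_0)<1$, the integral of $G^T$ is exponentially small. If $G(x_0)=1$, it is bounded, while $\Lambda^\circ(T)\ge\int_{x_0}^\infty(1-F)\,dx>0$. In both cases $\Lambda^\circ\asymp\Lambda_{F,G}$. Finally, $G^T-F^T\ge TF^{T-1}(G-F)$ on $[x_0,\infty)$. Hence $\Lambda^\circ(T)\ge T\Delta^\circ(T-1)$, and $\kappa\ge1$.
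\end{proof}

\begin{lemma}\label{lem:ex}
The classes $\D_{\rm poly}$ and $\D_{\rm exp}$ are regular, with $\kappa=1$, $\Delta_k\sim d$ and $c_k=\infty$ at every instance. The entries of Table~\ref{tab} hold, and its classes are regular and compact. In each of them $c_k=\bar c_k>0$ whenever $s(F_1)<\max_{\D}s$.
\end{lemma}

\begin{proof}
\emph{Polynomial and exponential tails.} Let $1-F(x)\sim vx^{-\alpha}$ and fix $\epsilon>0$. Beyond some point, $F^T$ lies between the two functions $\exp(-(1\pm\epsilon)Tvx^{-\alpha})$ for all $T$. By \eqref{eq:small} and a change of variables,
\[
\int F^T(1-F)\,dx\sim\alpha^{-1}\Gamma(1-1/\alpha)\,v^{1/\alpha}T^{1/\alpha-1}.
\]
Summing these increments gives $m_F(T)\sim\Gamma(1-1/\alpha)(vT)^{1/\alpha}$. If $1-F(x)\sim ve^{-\lambda x}$, the same argument gives $1/(\lambda T)$ for the increment and $m_F(T)\sim\lambda^{-1}\log T$. In both cases $s(F)>s(G)$ implies $(1-G)/(1-F)\to0$. So $F$ dominates $G$, and $\Delta_{F,G}(T)\sim\int F^T(1-F)\,dx$ by \eqref{eq:small}. This proves regularity with $\kappa=1$. Continuity was not used, so it also proves the first two rows of the table.

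Given an instance of $\D_{\rm poly}$ or $\D_{\rm exp}$, let $P$ be a Pareto or exponential distribution in the class with $s(P)>s(F_1)$. Then $G=(1-\epsilon)F_k+\epsilon P$ is in the class, $s(G)=s(P)$, and $\KL(F_k,G)\le-\log(1-\epsilon)$. Letting $\epsilon\to0$ gives $c_k=\infty$.

\emph{The remaining rows.} Here the families are stochastically ordered, and $F$ has a positive density $f$ on the interior of its support. The substitution $y=1-F(x)$ gives
\[
\Delta_{F,G}(T)=\int_0^1(1-y)^T\psi(y)\,dy,\qquad\psi(y)=\frac{G(x)-F(x)}{f(x)}.
\]
The function $\psi$ is integrable. If it is regularly varying at zero with index $\zeta>-1$, then $\Delta_{F,G}(T)\sim\Gamma(1+\zeta)\psi(1/T)/T$ by Karamata's Abelian theorem \citep[Section 1.7]{bingham1987}.

For the uniform family, $\psi(y)=\theta y$ near zero and $m_F(T)=\theta T/(T+1)$. For the power family, $\psi(y)\sim\theta y^\theta$ and $1-m_F(T)=\Gamma(1+\theta)\Gamma(T+1)/\Gamma(T+1+\theta)$. For the location family, put $\delta=\theta-\theta'$, so that $\Lambda_{F,G}=\delta$. The hazard rate of $F$ satisfies $h(x)\sim px^{p-1}$ by l'H\^opital's rule, and
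\[
\psi(y)=\frac{1-\exp\big(-\int_x^{x+\delta}h\big)}{h(x)},\qquad x\sim(\log(1/y))^{1/p}.
\]
Thus $\psi(y)$ tends to $\delta$ if $p<1$, tends to $1-e^{-\delta}$ if $p=1$, and is asymptotic to $p^{-1}(\log(1/y))^{1/p-1}$ if $p>1$. This gives the table, and with it (A2).

\emph{Compactness of the parametric classes.} The map from parameters to distributions is continuous and injective on a compact set, so (A3) holds. In the power family, extend $\kappa$ by $\max\{1,1+\theta-\theta'\}$. In each family, $\KL(F_k,\cdot)$ is finite, positive and continuous on $\{s\ge s(F_1)\}$. If $s(F_1)$ is not maximal, this set is the closure of $\{s>s(F_1)\}$. Hence $c_k=\bar c_k>0$.

\emph{The class $\mathcal P$.} It is tight by \eqref{eq:sop}. Take a weakly convergent sequence in $\mathcal P$, and any subsequence along which $(\alpha,v)$ converges. The limit satisfies \eqref{eq:sop} with the limiting parameters at its continuity points, and hence at all $x\ge1$ by right continuity. So $\mathcal P$ is compact. Since a distribution determines its $\alpha$, the same argument shows that $s$ is continuous.

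Let $G\in\mathcal P$ have parameters $(\alpha,v)$, let $\alpha'\in[\alpha_-,\alpha)$, and put $\epsilon=1-\alpha'/\alpha$. On $[1,\infty)$ the function $vx^{-\alpha'}-(1-\epsilon)vx^{-\alpha}$ decreases from $\epsilon v\le\epsilon$ to zero. It is therefore the tail function there of a measure $\nu$ on $[0,\infty)$ with total mass $\epsilon$. The distribution $G'=(1-\epsilon)G+\nu$ satisfies, for $x\ge1$,
\[
|1-G'(x)-vx^{-\alpha'}|=(1-\epsilon)|1-G(x)-vx^{-\alpha}|\le Bx^{-\alpha'(1+b)}.
\]
So $G'\in\mathcal P$ has index $\alpha'$. Since $G'\ge(1-\epsilon)G$ as measures,
\[
\KL(F_k,G')\le\KL(F_k,G)+\log(\alpha/\alpha').
\]
Applying this with $s(G)=s(F_1)$ and $\alpha'\uparrow\alpha$ gives $c_k=\bar c_k$. Applying it with $G=F_k$ and $\alpha'=\alpha_-$ gives $c_k>0$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:identity} and Theorem~\ref{thm:any}}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
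Fix $x\ge x_0$, so that $F_k(x)\ge F_1(x)>0$ for all $k$. Given the past and the choice of arm $k$, the next reward is at most $x$ with probability $F_k(x)$. Hence
\[
\one\{M_t\le x\}\prod_kF_k(x)^{-N_k(t)},\qquad 0\le t\le T,
\]
is a martingale with mean one, where $M_0=-\infty$. Multiplying its mean at time $T$ by $F_1(x)^T$ gives $F_1(x)^T=\E[\one\{M_T\le x\}(1-Q(x))]$, which is \eqref{eq:pointwise}.

Next, $m_1(T)-\E M_T=\int(\Prob(M_T\le x)-F_1(x)^T)\,dx$. By \eqref{eq:pointwise}, this equals the sum of the two nonnegative integrals in \eqref{eq:identity}, minus $\int_{-\infty}^{x_0}F_1^T\,dx$. So by \eqref{eq:small} no policy exceeds $m_1(T)$ by more than $O(e^{-\xi T})$. Always pulling arm 1 attains $m_1(T)$. The bound on $V_T$ and \eqref{eq:identity} follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $T\ge3$, and write $e(x)=\Prob(M_T\le x)-F_1(x)^T$ and $y=1-F_1(x)$. We bound $e(x)$ in two ways. If $M_T\le x$ and $N_1(T)\ge T/2$, then the first $\lceil T/2\rceil$ rewards of arm 1 are at most $x$. By Markov's inequality,
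\[
e(x)\le2w_T/T+e^{-Ty/2}.
\]
If $M_T\le x<\max_{i\le T}X_{1,i}$, then some $i\le T$ has $N_1(T)<i$ and $X_{1,i}>x$. The event $\{N_1(T)<i\}$ is independent of $X_{1,i}$. Therefore
\[
e(x)\le\sum_{i\le T}\Prob(N_1(T)<i)\,y=w_Ty .
\]
Use the first bound when $y\ge2(\log T)/T$ and the second otherwise. In both cases
\[
e(x)\le(2w_T+1)\frac{\log T}T\min\{1,Ty\}\le(4w_T+2)\frac{\log T}{T}\big(1-F_1(x)^T\big).
\]
Now integrate over $x\ge0$. We have $\int_0^\infty(1-F_1^T)\,dx=m_1(T)+O(e^{-\xi T})$, and this integral is bounded away from zero. For $x<0$, use $e(x)\le\sum_kF_k(x)^{T/K}$, which holds because some arm is pulled at least $T/K$ times. Its integral is exponentially small by \eqref{eq:small}.
\end{proof}

\section{Proofs of Proposition~\ref{prop:under} and Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:under}]
Let $\Prob'$ refer to the modified instance, whose best arm is $k$. Let $x_1$ be the larger of $x_0$ and a point at which $G$ dominates $F_1$. Then $0<G(x_1)<1$, and $G\le F_1\le F_j$ on $[x_1,\infty)$ for all $j$. Put
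\[
u=\inf\{x:F_1(x)\ge1-1/(T\log T)\}.
\]
For large $T$ we have $u\ge x_0$, so \eqref{eq:pointwise} gives $\Prob(M_T\le u)\ge F_1(u)^T\to1$.

\emph{Step 1: change of measure.} Let $Y_n=\sum_{i\le n}\log\frac{dF_k}{dG}(X_{k,i})$. Under $\Prob$, the strong law gives $n^{-1}\max_{0\le i\le n}Y_i\to I$. Consider
\[
\mathcal E_T=\big\{N_k(T)\le a\log T,\ \ M_T\le u,\ \ Y_{N_k(T)}\le(aI+\eta/2)\log T\big\}.
\]
By hypothesis, $\Prob(\mathcal E_T)\ge\xi$ along a subsequence of horizons. The event is determined by the history up to time $T$, so along this subsequence
\[
\Prob'(\mathcal E_T)\ge\E\big[\one_{\mathcal E_T}e^{-Y_{N_k(T)}}\big]\ge\xi\,T^{-aI-\eta/2}.
\]
On $\mathcal E_T$, for large $T$, the arms other than $k$ receive at least $T/2$ pulls. Applying \eqref{eq:identity} to the modified instance yields
\begin{equation}\label{eq:alt}
R'_T\ge\Prob'(\mathcal E_T)\int_{\max\{u,x_1\}}^\infty\big(1-(G/F_1)^{T/2}\big)\,dx-O(e^{-\xi T}).
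\end{equation}

\emph{Step 2: comparison with a longer horizon.} Let $U=T\log^2T$, and let $\Lambda^\circ$ be the truncation of $\Lambda_{G,F_1}$ at $x_1$. For $y,t\in(0,1]$ we have $1-y^t\ge t(1-y)$. Hence on $[x_1,\infty)$,
\[
1-(G/F_1)^{T/2}\ge\frac T{2U}\big(1-(G/F_1)^U\big)\ge\frac{F_1^U-G^U}{2\log^2T}.
\]
For $x_1\le x<u$ we have $F_1(x)^{U/2}\le T^{-1/2}$. Factoring a difference of squares then gives $F_1^U-G^U\le2T^{-1/2}(F_1^{U/2}-G^{U/2})$ there. So the integral in \eqref{eq:alt} is at least
\[
\frac{\Lambda^\circ(U)-2T^{-1/2}\Lambda^\circ(U/2)}{2\log^2T}.
\]
By Lemma~\ref{lem:trunc} and (A2), this equals $T^{o(1)}\Lambda_{G,F_1}(T)=T^{\kappa(G,F_1)+o(1)}\Delta_{G,F_1}(T)$. Substituting in \eqref{eq:alt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $a_k$ by $(1-\epsilon)a_k$ and letting $\epsilon\to0$ at the end, we may assume that each $a_k$ is zero or smaller than $c_k$. We may also assume that some $a_k$ is positive.

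If $a_k>0$, choose $G$ in \eqref{eq:c} with $\kappa(G,F_1)>a_k\KL(F_k,G)$. All the functions $\Delta_{G,F_j}$ have the same index. So uniform efficiency gives $R'_T=O(T^\eta\Delta_{G,F_1}(T))$ for every $\eta>0$. Proposition~\ref{prop:under} then forces $\Prob(N_k(T)\le a_k\log T)\to0$. Thus the event
\[
\mathcal B_T=\{N_k(T)\ge a_k\log T\text{ for all }k\ne1\}
\]
has probability tending to one.

Fix $\beta>0$ and let $u=\inf\{x:F_1(x)\ge1-\beta/T\}$. For large $T$ we have $u\ge x_0$, and $F_1^T\ge e^{-2\beta}$ on $[u,\infty)$. By \eqref{eq:pointwise}, uniformly in $x\ge u$,
\[
\Prob(M_T\le x,\ \mathcal B_T)\ge F_1(x)^T-\Prob(\mathcal B_T^c)\ge(1-o(1))F_1(x)^T.
\]
Put $y(x)=\log T\sum_{k\neq1}a_k(F_k(x)-F_1(x))$. This is $O((\log T)/T)$ uniformly in $x\ge u$. Since $F_1/F_k\le1-(F_k-F_1)$, on $\mathcal B_T$ we have $Q(x)\ge1-e^{-y(x)}\ge(1-o(1))y(x)$. Now \eqref{eq:identity} gives
\[
R_T\ge(1-o(1))\sum_{k\ne1}a_k\log T\int_u^\infty F_1^T(F_k-F_1)\,dx-O(e^{-\xi T}).
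\]
For $x<u$ we have $F_1^T\le e^{-\beta/2}F_1^{T/2}$. So the $k$th integral is at least
\[
\Delta_k^\circ(T)-e^{-\beta/2}\Delta_k^\circ(T/2)\ge\big(1-Ce^{-\beta/2}-o(1)\big)\Delta_k(T),
\]
where $C$ does not depend on $\beta$, by regular variation. Let $T\to\infty$ and then $\beta\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop:linear} and a Bound for Staged Policies}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Write $N_k=N_k(T)$ and $S=T/(2K)$, and take $T$ so large that $S\ge\max\{n_T,2\}$. Let $\mathcal H$ be generated by the first $n_T$ rewards of each arm, and let $j^*$ be the most pulled arm, with ties broken by label. By (a), the counts, $j^*$ and $Q$ are $\mathcal H$-measurable. The later rewards are independent of $\mathcal H$, so
\[
\Prob(M_T\le x\mid\mathcal H)\le F_{j^*}(x)^{N_{j^*}-n_T}\le F_{j^*}(x)^S .
\]
Also $Q\le\sum_{k\ne1}N_k(F_k-F_1)/F_1$ on $[x_0,\infty)$. We bound the two integrals in \eqref{eq:identity} conditionally on $\mathcal H$.

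Let $\mathcal G\in\mathcal H$ be the event that $N_k\le b_k(T)+\sqrt T$ for all $k\ne1$. By (b), $\Prob(\mathcal G^c)\le\Prob(Z>\sqrt T)\to0$. On $\mathcal G$, for large $T$, we have $j^*=1$ and $N_1-n_T\ge T_1+1$ for a deterministic $T_1\sim T$. So the first integral is at most $\sum_{k\ne1}N_k\Delta_k^\circ(T_1)$, and the second is $O(e^{-\xi T})$.

On $\mathcal G^c$, use $F_{j^*}^SQ\le(F_{j^*}^S-F_1^S)+F_1^SQ$ on $[x_0,\infty)$. With $\Lambda_1^\circ=\Lambda_1=0$, the two integrals sum to at most
\[
\Lambda^\circ_{j^*}(S)+\int_{-\infty}^{x_0}F_{j^*}^S\,dx+\sum_{k\ne1}N_k\Delta_k^\circ(S-1).
\]
The first two terms are nonnegative, and by Lemma~\ref{lem:trunc} their sum is $\Lambda_{j^*}(S)+O(e^{-\xi T})$. Since $N_{j^*}\ge T/K$, taking expectations gives
\[
R_T\le\sum_{k\ne1}\Big(\E[N_k]\,\Delta_k^\circ(T_1)+\E[N_k\one_{\mathcal G^c}]\,\Delta_k^\circ(S-1)\Big)+\sum_{j\ne1}\Prob(N_j\ge T/K)\Lambda_j(S)+O(e^{-\xi T}).
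\]
Here $\E N_k\le b_k+\E Z=(1+o(1))b_k$ and $\E[N_k\one_{\mathcal G^c}]\le b_k\Prob(\mathcal G^c)+\E Z=o(b_k)$. Regular variation gives $\Delta_k^\circ(T_1)\le(1+o(1))D_k(T)$ and $\Delta_k^\circ(S-1)=O(D_k(T))$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:staged}
Let the arms and the functions $D_k$ be as in Proposition~\ref{prop:linear}. For $k\ne1$, let $\kappa_k\ge1$ satisfy $\Lambda_k(T)\le T^{\kappa_k}(\log T)^CD_k(T)$ for large $T$. Let $r_k(\ell)=O(\ell^3)$ be nonnegative, nondecreasing and unbounded. Suppose that a staged policy satisfies, for all $k\ne1$ and all large $\ell$,
\begin{align}
\Prob(A_\ell=k)&\le C\,2^{-\kappa_k\ell}e^{-\sqrt\ell},\label{eq:err}\\
\Prob\big(\text{stage $\ell$ reads more than $r_k(\ell)$ rewards of arm }k\big)&\le Ce^{-\xi\sqrt\ell}.\label{eq:read}
\end{align}
Then $R_T\le(1+o(1))\sum_{k\ne1}r_k(L)D_k(T)$, where $L=\lfloor\log_2T\rfloor+1$.
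\end{lemma}

\begin{proof}
Time $T$ lies in stage $L$. So condition (a) of Proposition~\ref{prop:linear} holds with $n_T=L^3$.

Because rewards are reused, the total number of pulls of arm $k$ in selection steps is at most the length of the longest segment read from it. Let $\mathcal O_\ell$ be the union over $k\ne1$ of the events in \eqref{eq:read}. Then $N_k(T)\le r_k(L)+Z$, where
\[
Z=2^{\ell_0}+\sum_{\ell\ge\ell_0}\big(\ell^3\one_{\mathcal O_\ell}+2^\ell\one\{A_\ell\ne1\}\big).
\]
By \eqref{eq:err}, \eqref{eq:read} and $\kappa_k\ge1$, we have $\E Z<\infty$. So (b) holds with $b_k(T)=r_k(L)$.

It remains to bound the last sum in Proposition~\ref{prop:linear}. Let $h=\lceil\log_2(2K)\rceil$. The stages before $L-h$ have total length at most $T/(2K)$, and selection steps pull arm $j$ at most $L^3$ times. For large $T$, therefore, $N_j(T)\ge T/K$ requires $A_\ell=j$ for some $\ell\in[L-h,L]$. By \eqref{eq:err} this has probability $O(T^{-\kappa_j}e^{-\sqrt L})$. Its product with $\Lambda_j(T/(2K))$ is at most $Ce^{-\sqrt L}(\log T)^CD_j(T)=o(D_j(T))$.
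\end{proof}

\section{Proofs of Theorem~\ref{thm:upper}, Corollary~\ref{cor:pareto} and Theorem~\ref{thm:nonpar}}

We use two standard facts. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} states that the empirical distribution function of $n$ draws is at uniform distance more than $\delta$ from the truth with probability at most $2e^{-2n\delta^2}$. The L\'evy distance is at most the uniform distance, and projecting onto $\D$ at most doubles the error. So the estimate $\hat F$ of $F\in\D$ from $n$ rewards satisfies
\begin{equation}\label{eq:dkw}
\Prob(\dist(\hat F,F)>\delta)\le2e^{-n\delta^2/2}.
\end{equation}
The Donsker--Varadhan formula \citep[Lemma 1.4.3]{dupuis1997} states that $\KL(F,G)$ is the supremum of $\int\varphi\,dF-\log\int e^\varphi dG$ over bounded continuous $\varphi$. Each such $\varphi$ is the pointwise limit of a uniformly bounded sequence of the $\varphi_r$. By dominated convergence, the supremum may be restricted to the $\varphi_r$.

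\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal A=\{G\in\D:s(G)\ge s(F_1)\}$. This set is compact and does not contain $F_k$ for $k\neq1$. The function $\KL(F_k,\cdot)$ is lower semicontinuous, so it has a positive infimum on $\mathcal A$. As $\kappa$ is bounded, $\bar c_k<\infty$.

Fix $a_k>\bar c_k$. We apply Lemma~\ref{lem:staged} with $D_k=\Delta_k$, $\kappa_k=\kappa(F_1,F_k)$ and $r_k(\ell)=\lceil a_k\ell\log2\rceil$. The condition on $\Lambda_k$ holds by (A2). Since $r_k(L)\sim a_k\log T$ and the policy does not depend on $a_k$, the theorem follows once \eqref{eq:err} and \eqref{eq:read} are verified.

\emph{Step 1: wrong selections.} By \eqref{eq:dkw}, outside an event of probability $2Ke^{-\ell^2/2}$, every arm's estimate from $\ell^3$ rewards is within $\ell^{-1/2}$ of the truth. Suppose this holds and $\ell$ is large. By continuity of $s$, the estimate of arm 1 has the highest score, and all other estimates have scores below $s(F_1)$. So $A_\ell=k\ne1$ can occur only if $J=k$ and arm 1 is dismissed. In that case $G=F_1$ is among the hypotheses tested, and for some $i$,
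\[
\Psi_{1,i}(F_1)\ge z_\ell(F_1,H)\ge\kappa_k\ell\log2+2\sqrt\ell,
\]
by the definition of $\varepsilon_\ell$. For each $r$, the process $\exp\big(\sum_{t\le i}\varphi_r(X_{1,t})-i\log\int e^{\varphi_r}dF_1\big)$ is a nonnegative martingale in $i$ with mean one. By the maximal inequality and a union bound over $r\le\ell$, the displayed event has probability at most $\ell\,2^{-\kappa_k\ell}e^{-2\sqrt\ell}$. This proves \eqref{eq:err}.

\emph{Step 2: reduction to finitely many test functions.} Fix $k\ne1$ and put $\phi_r(G)=\int\varphi_r\,dF_k-\log\int e^{\varphi_r}dG$, a continuous function of $G$. Every $G\in\mathcal A$ has $a_k\KL(F_k,G)>\kappa(G,F_1)$. So the open sets $\{G:a_k\phi_r(G)>\kappa(G,F_1)\}$ cover $\mathcal A$, and those with $r\le r_0$ suffice for some $r_0$. Let $\Phi=\max_{r\le r_0}\phi_r$. There are $\eta,\delta>0$ such that, for $G,H\in\D$,
\begin{equation}\label{eq:cover}
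a_k\Phi(G)\ge\kappa(G,H)+2\eta\qquad\text{whenever }\dist(H,F_1)\le\delta\text{ and }s(G)\ge s(H).
\end{equation}
Indeed, otherwise there are $H_n\to F_1$ and $G_n$ with $s(G_n)\ge s(H_n)$ and $a_k\Phi(G_n)<\kappa(G_n,H_n)+1/n$. A limit point $G$ of the $G_n$ lies in $\mathcal A$ and has $a_k\Phi(G)\le\kappa(G,F_1)$, which contradicts the choice of $r_0$.

\emph{Step 3: the number of rewards read.} Let $i=r_k(\ell)$. By \eqref{eq:dkw} and Hoeffding's inequality, the following hold with probability at least $1-Ce^{-\xi\sqrt\ell}$: the guess is $J=1$, its estimate satisfies $\dist(H,F_1)\le\delta$, and
\[
\frac1i\sum_{t\le i}\varphi_r(X_{k,t})\ge\int\varphi_r\,dF_k-\frac\eta{a_k}\qquad\text{for all }r\le r_0 .
\]
On this event, for large $\ell\ge r_0$ and every $G$ with $s(G)\ge s(H)$, \eqref{eq:cover} gives
\[
\Psi_{k,i}(G)\ge i\big(\Phi(G)-\eta/a_k\big)\ge(\kappa(G,H)+\eta)\,\ell\log2\ge z_\ell(G,H).
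\]
For large $\ell$ we also have $\lceil\sqrt\ell\,\rceil\le i\le\ell^3$. So arm $k$ is dismissed after at most $r_k(\ell)$ rewards. On the intersection of these events over $k\ne1$, all arms other than $J$ are dismissed, and line 4 of Algorithm~\ref{alg} reads nothing further. This proves \eqref{eq:read}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pareto}]
By Lemma~\ref{lem:ex}, $\mathcal P$ is regular and compact with $\kappa=1$, and $1/I_k=c_k=\bar c_k>0$. This number is finite by Theorem~\ref{thm:upper}. Combine Theorems~\ref{thm:lower} and~\ref{thm:upper} with the first row of Table~\ref{tab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonpar}]
Part (i) follows from Theorem~\ref{thm:lower}, since $c_k=\infty$ and $\Delta_k\sim d$ by Lemma~\ref{lem:ex}.

For (ii), we may assume $g\ge1$. Put $g_\ell=\inf_{T\ge2^{\ell-1}}g(T)$ and $q_\ell=\min\{\ell,\lceil g_\ell^{1/4}\rceil\}$. The sequence $q_\ell$ is nondecreasing and unbounded. Use the staged policy with the following selection step. Read $\ell q_\ell^2$ rewards of each arm, and split them into $\ell q_\ell$ blocks of size $q_\ell$. Say that one arm beats another if it has the larger maximum in more than half of the corresponding blocks. Choose the arm that beats all others if there is one, and the smallest label otherwise.

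On $[x_0,\infty)$ we have $F_k\ge1-\rho(1-F_1)\ge F_1^\rho$. By continuity, arm 1 has a larger maximum than arm $k$ in a block of size $q$ with probability
\[
\int F_k^q\,d(F_1^q)\ge\int_{F_1(x_0)^q}^1y^\rho\,dy\ \longrightarrow\ \frac1{1+\rho}>\frac12\qquad(q\to\infty).
\]
Hoeffding's inequality gives $\Prob(A_\ell\ne1)\le Ke^{-\xi\ell q_\ell}$ for large $\ell$. Hence \eqref{eq:err} holds for every fixed $\kappa_k$. Condition \eqref{eq:read} holds trivially with $r_k(\ell)=\ell q_\ell^2$.

Take $D_k=d$. Finite means give $\Lambda_k(T)\le CT$, and regular variation gives $d(T)\ge T^{-C}$ for large $T$. So the condition on $\Lambda_k$ in Lemma~\ref{lem:staged} holds once $\kappa_k$ is large enough. The lemma yields
\[
R_T=O\big(Lq_L^2\,d(T)\big)=O\big(\sqrt{g(T)}\,d(T)\log T\big)=o\big(g(T)\,d(T)\log T\big).
\]
Every instance of $\D_{\rm poly}$ or $\D_{\rm exp}$ meets the hypotheses, because $(1-F_k)/(1-F_1)\to0$ and $d$ is regularly varying by Lemma~\ref{lem:ex}.
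\end{proof}

\end{document}
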